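# A Faithful LTL Surrogate Reward under Partial Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear temporal logic (LTL) objectives are often optimized through a surrogate reward that pays at accepting states, discounts there by a factor $\gamma_B$, and leaves all other states undiscounted. The method needs no graph analysis, so it is a natural candidate for partially observable Markov decision processes (POMDPs). However, when the labels are hidden, it can prefer the wrong action for every $\gamma_B$. This work repairs the surrogate by adding one bit to the action, with which the agent declares checkpoints. For every finite POMDP and every LTL objective, the optimal surrogate value is then within $O(1-\gamma_B)$ of the optimal satisfaction probability, and dynamic programming converges to this value. Once $\gamma_B$ exceeds a model-dependent threshold, the iterates yield policies whose satisfaction probabilities converge to the optimum. The proof rests on a multi-step contraction counted in checkpoints. We also show that the optimal satisfaction probability cannot in general be obtained as a limit of strictly discounted rewards, or of nonnegative rewards that read only the labels.

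## I. Introduction

Tasks such as patrolling, sequencing and responding to requests can be written in linear temporal logic (LTL) [1]. The planning problem asks for a policy that satisfies a formula with the largest possible probability. For a known finite Markov decision process (MDP), model checking solves it by locating the accepting components of a product graph and computing the probability of reaching them [2].

Surrogate rewards avoid the graph analysis. The reward of Bozkurt et al. [3] uses a discount factor $\gamma_B$ at accepting states and a factor $\gamma$ elsewhere. The case $\gamma=1$ appears in [4]–[6]. In that case the Bellman equation can have several solutions [7]. Xuan and Wang [8] proved that dynamic programming for a fixed policy converges nonetheless, by exhibiting a multi-step contraction. All these results assume that the state is observed.

Avoiding graph analysis matters most when the state is hidden. In a POMDP, even the existence of a policy with positive satisfaction probability depends on the exact transition probabilities and is undecidable [9]. No algorithm approximates the optimum to a prescribed accuracy [10]. Guarantees are known for subclasses, such as POMDPs that reveal their state from time to time [11], [12].

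For general POMDPs, the available rewards leave a gap. Rewards built from the accepting components of the underlying MDP [13] can overestimate the optimum [14]. Zhou, Gao and Yu [14] ask for a reward that represents the optimum. They construct a sound lower bound from almost-surely winning belief supports, which need not be tight. To our knowledge, no surrogate reward has been shown to recover the optimum of a general POMDP, even in a limit.

This work gives one. It is the reward of [3] with $\gamma=1$, except that the agent chooses when rewards and discounts are applied. It needs no assumption on the observations and no knowledge of the transitions. Its bias is linear in $1-\gamma_B$, and its optimal policies are nearly optimal for the formula. Above a threshold on $\gamma_B$, the bias can be removed altogether. We then prove that strict discounting, and rewards that depend only on the labels, both fail. Thus the setting $\gamma=1$ studied in [8], which is optional for MDPs, is essential under partial observation.

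Several ingredients have precedents. Chadha, Sistla and Viswanathan [15] characterized nonemptiness of probabilistic Büchi automata by cutting a word into segments whose failure probabilities, from a set of states, are summable. Lemmas 1 and 2 adapt that idea to observations and parity conditions. Checkpoints resemble the breakpoints of Miyano and Hayashi [16]. The counterexample in Section V uses probabilistic comparison of lengths [17], [18] and restart constructions [9], [19].

## II. Preliminaries

This section fixes the model and recalls the surrogate reward.

### A. Modeling LTL planning as a POMDP with a parity objective

**Definition 1.** A POMDP with a parity objective is a tuple $\mathcal M=(S,A,O,P,b_0,c)$, where

- $S$, $A$ and $O$ are finite sets of states, actions and observations;
- $P(s',o\mid s,a)$ is the probability of moving to $s'$ and observing $o$ when $a$ is played in $s$;
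- $b_0$ is the initial distribution;
- $c:S\to\{1,\dots,d\}$ assigns priorities, with $d$ even.

A *history* is a sequence $h=a_0o_1\cdots a_{t-1}o_t$. A *policy* $\pi$ maps histories to distributions over actions. Its continuation after $h$ is $\pi_h(h')=\pi(hh')$. The agent sees neither states nor priorities. A path satisfies the objective $\varphi$ if $\limsup_t c(s_t)$ is even. The optimal satisfaction probability is
$$W:=\sup_\pi \mathbb P^\pi(\varphi).$$

Every LTL formula, and every $\omega$-regular property, has a deterministic parity automaton [20]. The product of a labeled POMDP with this automaton has the form above, with the automaton state hidden. It has the same policies and satisfaction probabilities as the original problem. For the Büchi objective $\Box\Diamond\,\mathrm{goal}$, goal states get priority 2 and the others priority 1.

### B. Surrogate reward

Given a set $B$ of accepting states and $0<\gamma_B<\gamma\le1$, the surrogate of [3] has reward and discount
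$$
R(x)=\begin{cases}1-\gamma_B&x\in B\\0&x\notin B\end{cases},\qquad
\Gamma(x)=\begin{cases}\gamma_B&x\in B\\\gamma&x\notin B\end{cases}. \tag{1}
$$
We do not reward the initial state, so the return of a path $x_0x_1\cdots$ is
$$G=\sum_{t\ge1}R(x_t)\prod_{i=1}^{t-1}\Gamma(x_i).$$
Let $N$ be the number of times $t\ge1$ with $x_t\in B$. When $\gamma=1$,
$$
G=1-\gamma_B^{N},\qquad \mathbb E[G]=(1-\gamma_B)\sum_{n\ge1}\gamma_B^{n-1}\,\mathbb P(N\ge n). \tag{2}
$$

## III. Problem Formulation and Main Results

We first explain why hidden labels are an obstacle. We then define checkpoints and state the results.

### A. Open question on surrogate rewards with hidden labels

By (2), the surrogate hardly distinguishes many accepting visits from infinitely many. In a finite MDP this is harmless as $\gamma_B\to1$ [4], [5]. In a POMDP, the agent can serve one hypothesis about the hidden state for a long time, abandon it irreversibly, and then serve another. Then $N$ is large under both hypotheses but infinite only under the second. Section VI gives an example.

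> **Problem Formulation:** Find a surrogate reward, independent of the transition probabilities, whose optimal value tends to $W$ for every POMDP of Definition 1. Bound its error, and obtain nearly optimal policies for $\varphi$ from its dynamic programming updates.

### B. Checkpoints

We add a hidden register that stores the largest priority seen since the last checkpoint.

**Definition 2.** The *checkpoint POMDP* has states $X=S\times\{0,1,\dots,d,\bot\}$, actions $A\times\{0,1\}$ and observations $O$. In state $(s,m)$, the action $(a,z)$ draws $(s',o)$ from $P(\cdot\mid s,a)$ and leads to $(s',m')$. If $m=\bot$, then $m'=\bot$. Otherwise, with $\bar m=\max\{m,c(s')\}$,
$$
m'=\begin{cases}\bar m&z=0,\\ 0&z=1\text{ and }\bar m\text{ is even},\\ \bot&z=1\text{ and }\bar m\text{ is odd}.\end{cases}
$$
The accepting set is $B=S\times\{0\}$. The initial distribution $\mu_0$ is $b_0$ with the register set to $d$.

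A step with $z=1$ is a *checkpoint*, and it is *passed* if it enters $B$. Checkpoints cut a path into *blocks*. The event $N\ge n$ says that at least $n$ checkpoints are declared and the first $n$ are passed. From $\mu_0$, the first checkpoint is always passed.

The *checkpoint surrogate* is (1) on this POMDP with $\gamma=1$. For an initial distribution $\mu$ on $X$, put $V_\pi(\mu)=\mathbb E^\pi_\mu[G]$ and $V(\mu)=\sup_\pi V_\pi(\mu)$.

Let $P_{\alpha,o}$ be the matrix of probabilities of moving from $x$ to $x'$ and observing $o$ under $\alpha=(a,z)$. Regard $R$ as a column vector and $\Gamma$ as a diagonal matrix. Dynamic programming on nonnegative row vectors $\mu$ is
$$
U_{(0)}=0,\qquad U_{(k+1)}(\mu)=\max_\alpha\sum_{o}\Big[\mu P_{\alpha,o}R+U_{(k)}(\mu P_{\alpha,o}\Gamma)\Big]. \tag{3}
$$
By the usual induction [21], $U_{(k)}(\mu)$ is the optimal expected sum of the first $k$ terms of $G$, and a deterministic policy attains it.

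*Remark 1.* Showing the rewards to the agent would not change $V$. Until the register becomes $\bot$, each reward is determined by the agent's own bit $z$. After that, actions no longer affect the return.

### C. Overview of the main results

The first theorem says that the surrogate has the right value.

**Theorem 1.** For every $\mathcal M$ there is a finite constant $\kappa\ge1$, independent of $b_0$, such that for all $\gamma_B\in(0,1)$,
$$
(1-\gamma_B)(1-W)\ \le\ V(\mu_0)-W\ \le\ \kappa(1-\gamma_B)(1-W). \tag{4}
$$
Moreover, $U_{(k)}$ increases to $V$ uniformly over distributions on $X$. Hence
$$W=\lim_{\gamma_B\to1}\ \lim_{k\to\infty}U_{(k)}(\mu_0).$$

The same constant $\kappa$, defined in (5) below, appears in the next two theorems.

Run a policy $\pi$ from $\mu_0$. Let $h_j$ be the history up to and including the $j$th checkpoint and its observation, with $h_0$ empty. Whenever the event $\{h_j=h,\ N\ge j\}$ has positive probability, let $\mu_h$ be the conditional law of the state at the end of $h$. We say that $\pi$ has *block errors* $\delta_0,\delta_1,\dots$ if the following holds for each such $j$ and $h$. On all histories that contain no checkpoint, $\pi_h$ agrees with some policy whose surrogate value from $\mu_h$ is at least $V(\mu_h)-\delta_j$.

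**Theorem 2.** A policy with block errors $(\delta_j)$ satisfies
$$\mathbb P^\pi(\varphi)\ \ge\ W-\kappa(1-\gamma_B)-\sum_{j\ge0}\delta_j.$$
In particular, any policy that attains $V(\mu_0)$ is $\kappa(1-\gamma_B)$-optimal for $\varphi$.

For example, the agent may replan after the $j$th checkpoint using $k_j$ updates of (3). This gives $\delta_j=\|V-U_{(k_j)}\|_\infty$. By Theorem 1, suitable horizons make $\sum_j\delta_j$ as small as desired.

The next theorem removes the bias and the need to know these horizons. For nonempty $C\subseteq S$, let $\nu_C$ be uniform on $C\times\{0\}$, and define
$$\mathcal D_k=\{\emptyset\}\cup\{C\neq\emptyset:\ U_{(k)}(\nu_C)>\gamma_B\}.$$
Let $L_k$ be the largest probability with which an agent in $\mathcal M$ can stop by time $k$ and name a set in $\mathcal D_k$ that contains the current state. This is a $k$-step dynamic program with stopping payoff $\max_{C\in\mathcal D_k}b(C)$ at belief $b$. The payoff has the form used in [14], but here the surrogate selects the sets.

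**Theorem 3.** Fix $\gamma_B$ with $1-\gamma_B\le 1/(2\kappa|S|)$. Then $L_k$ increases to $W$. For every $k$ and $\delta>0$ there is a deterministic policy with satisfaction probability at least $L_k-\delta$. Each of its actions is obtained from $\mathcal M,\gamma_B,k,\delta$ by finitely many arithmetic operations and comparisons.

The last theorem concerns other possible designs. A *reward scheme* assigns to each POMDP a sequence $g_1,g_2,\dots$ of bounded measurable returns, defined on trajectories of states, actions and observations. Each $g_j$ may use finitely many auxiliary action choices that do not affect the dynamics. The scheme may depend on everything except the numerical values of the positive probabilities. It is *faithful* if $\sup_\pi\mathbb E^\pi[g_j]\to W$ for every POMDP. By Theorem 1, the checkpoint surrogate with $\gamma_B=1-2^{-j}$ is faithful.

**Theorem 4.** Consider the objective $\Box\Diamond\,\mathrm{goal}$, and let the label $y_t\in\{0,1\}$ indicate a goal state at time $t$. There is no faithful scheme in which

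(a) every $g_j$ is continuous in the product topology; or

(b) every $g_j$ is a lower semicontinuous function of $y_1y_2\cdots$ alone, the same for all POMDPs.

Part (a) covers finite horizons and all bounded rewards whose discount factors are at most some $\gamma_j<1$. In particular, Theorem 1 fails for every choice $\gamma=f(\gamma_B)<1$. Part (b) covers bounded sums of nonnegative rewards computed from the labels, with any amount of memory and any discount factors, including $1$.

## IV. Multi-Step Contraction and Proofs of Theorems 1–3

We first show that checkpoints preserve $W$. We then identify the sets of states from which checkpoints can be passed forever. Probability mass outside these sets is lost at a uniform rate, and this gives the contraction.

### A. Checkpoints preserve the satisfaction probability

**Lemma 1.** The event $N=\infty$ implies $\varphi$, and $\sup_\pi\mathbb P^\pi_{\mu_0}(N=\infty)=W$. The supremum can be approached by policies that declare checkpoints at deterministic times $t_1<t_2<\cdots$.

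*Proof.* Let $c_\infty=\limsup_t c(s_t)$. If $N=\infty$, every block after the first has an even maximum priority. Infinitely many blocks have maximum $c_\infty$, so $c_\infty$ is even. The bits $z$ affect neither $s_t$ nor the observations. Summing them out therefore turns a policy of the checkpoint POMDP into a policy of $\mathcal M$ with the same law of $(s_t)$. Hence the supremum is at most $W$.

Conversely, fix a policy $\pi$ of $\mathcal M$ and $\delta>0$. Choose $t_1\ge1$ so that a priority above $c_\infty$ occurs after time $t_1$ with probability at most $\delta/2$. Given $t_j$, choose $t_{j+1}>t_j$ so that $c_\infty$ fails to occur in $(t_j,t_{j+1}]$ with probability at most $\delta2^{-j-1}$. These choices are possible because, on every path, larger priorities occur finitely often and $c_\infty$ occurs infinitely often.

Follow $\pi$ and declare checkpoints at these times. Outside an event of probability at most $\delta$, every block after the first has maximum $c_\infty$. Thus $\mathbb P(N=\infty)\ge\mathbb P^\pi(\varphi)-\delta$. ∎

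### B. Sustainable sets

Write $\mathbb P_s^\pi$ for the law started at $(s,0)$. For $n\ge1$, let $\mathcal C_n$ consist of the sets $C\subseteq S$ with the following property: for every $\delta>0$, a single policy $\pi$ satisfies $\mathbb P_s^\pi(N<n)\le\delta$ for all $s\in C$.

These families decrease with $n$ and contain $\emptyset$. So $\mathcal C_\ell=\mathcal C_{\ell+1}$ for some $1\le\ell\le2^{|S|}$. Put $\mathcal C=\mathcal C_\ell$ and call its members *sustainable*. Since $S$ has finitely many subsets, there is $\eta\in(0,1]$ such that, for every $C\notin\mathcal C$ and every $\pi$, some $s\in C$ has $\mathbb P_s^\pi(N<\ell)>\eta$. Define
$$\kappa:=\ell/\eta. \tag{5}$$
By the choice of $\eta$, the set
$$C(\pi):=\{s:\ \mathbb P_s^\pi(N<\ell)\le\eta\}$$
is sustainable for *every* policy $\pi$.

Fix a policy and an initial distribution. Let $s^{(n)}\in S$ be the state at the $n$th checkpoint, and put
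$$p_n=\mathbb P(N\ge n),\qquad q_n=\mathbb P\big(N\ge n,\ s^{(n)}\in C(\pi_{h_n})\big).$$
Given $h_n$, $N\ge n$ and $s^{(n)}=s$, the future has law $\mathbb P_s^{\pi_{h_n}}$. If $s\notin C(\pi_{h_n})$, fewer than $\ell$ further checkpoints are passed with probability more than $\eta$. Therefore
$$p_n-p_{n+\ell}\ \ge\ \eta\,(p_n-q_n)\qquad(n\ge1). \tag{6}$$

**Lemma 2.** Let $C$ be sustainable and $\delta>0$.

(i) Some policy has $q_1\ge1-\delta$ from every $(s,0)$ with $s\in C$.

(ii) Some policy has $\mathbb P^\pi_s(N=\infty)\ge1-\delta$ for every $s\in C$.

*Proof.* Since $C\in\mathcal C_{\ell+1}$, some policy has $p_{\ell+1}\ge1-\eta\delta$ from every $s\in C$. By (6),
$$1-q_1\le(1-p_1)+\frac{p_1-p_{\ell+1}}{\eta}\le\frac{1-p_{\ell+1}}\eta\le\delta .$$
This proves (i).

For (ii), proceed in stages $j=1,2,\dots$, starting with the set $C$. In stage $j$, follow the policy $\pi$ given by (i) for the current set and the error $\delta2^{-j}$, until its first checkpoint. Then replace the current set by $C(\pi_{h_1})$, where $h_1$ is the history of this stage. The new set is sustainable and depends only on what the agent has observed.

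A stage *succeeds* if it ends with a passed checkpoint at a state in the new set. The first failure occurs in stage $j$ with probability at most $\delta2^{-j}$. If no stage fails, then $N=\infty$. ∎

### C. Multi-step contraction

The contraction in [8] is counted in time steps. Here it is counted in checkpoints, and it holds uniformly over policies, however long their blocks are.

**Lemma 3.** For every policy started from $\mu_0$ and every $n\ge1$,
$$p_{n+\ell}-W\ \le\ (1-\eta)(p_n-W). \tag{7}$$
Consequently, $p_n-W\le(1-\eta)^{\lfloor (n-1)/\ell\rfloor}(1-W)$.

*Proof.* Follow $\pi$ until the $n$th checkpoint, and then switch to the policy of Lemma 2(ii) for $C(\pi_{h_n})$. The combined policy achieves $N=\infty$ with probability at least $(1-\delta)q_n$. Since $\delta$ is arbitrary, Lemma 1 gives $q_n\le W$. Substituting this in (6) gives (7). The last claim follows by iteration from $p_1,\dots,p_\ell\le1$. ∎

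### D. Proof of Theorem 1

By (2) and Lemma 3, every policy satisfies
$$
V_\pi(\mu_0)-W\le(1-\gamma_B)(1-W)\sum_{n\ge1}(1-\eta)^{\lfloor (n-1)/\ell\rfloor}=\kappa(1-\gamma_B)(1-W).
$$
For each $\delta>0$, Lemma 1 provides a policy with $p_1=1$ and $p_n\ge W-\delta$ for all $n$. Hence $V(\mu_0)\ge(1-\gamma_B)+\gamma_BW$, which is the lower bound in (4).

Rewards are nonnegative. Monotone convergence and an exchange of the suprema over $k$ and $\pi$ show that $U_{(k)}$ increases pointwise to $V$. Each of these functions is a supremum of linear functions with coefficients in $[0,1]$, so each is Lipschitz. The distributions on $X$ form a compact set, and Dini's theorem makes the convergence uniform. ∎

### E. Proof of Theorem 2

Let $D(\mu)=1-V(\mu)=\inf_{\pi'}\mathbb E_\mu^{\pi'}[\gamma_B^N]$. For the given policy, put $p_0=1$ and
$$e_j=\mathbb E\big[\mathbf 1_{\{N\ge j\}}D(\mu_{h_j})\big].$$
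Fix a value $h$ of $h_j$, and let $\pi'$ be the comparison policy in the definition of block errors. Let $h'$ be its history up to its first checkpoint. Conditioning on $h'$ gives
$$
D(\mu_h)+\delta_j\ \ge\ \mathbb E^{\pi'}_{\mu_h}[\gamma_B^N]\ \ge\ \mathbb P^{\pi'}_{\mu_h}(N=0)+\gamma_B\,\mathbb E^{\pi'}_{\mu_h}\big[\mathbf 1_{\{N\ge1\}}D(\mu_{hh'})\big].
$$
The right side depends only on the behavior up to the first checkpoint, so $\pi'$ may be replaced there by $\pi_h$. Averaging over $h$ yields
$$p_j-p_{j+1}\ \le\ e_j-\gamma_Be_{j+1}+\delta_j. \tag{8}$$

For $j\ge1$, Lemma 2(ii) shows that $D(\mu_h)$ is at most the mass of $\mu_h$ outside $C(\pi_h)\times\{0\}$. Together with (6), this gives
$$e_j\le p_j-q_j\le\frac{p_j-p_{j+\ell}}{\eta},\qquad\text{so}\qquad \sum_{j\ge1}e_j\le\kappa.$$
Also $e_0=1-V(\mu_0)\le1-W$. Summing (8) over $j\ge0$ gives
$$1-\mathbb P(N=\infty)\le 1-W+\kappa(1-\gamma_B)+\sum_j\delta_j.$$
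Lemma 1 now proves the bound.

Finally, a policy that attains $V(\mu_0)$ has zero block errors. Otherwise some $\pi_h$ could be improved from $\mu_h$. This would increase $V_\pi(\mu_0)$, because it does not change the return of paths whose register is already $\bot$. ∎

### F. Proof of Theorem 3

*The families $\mathcal D_k$.* The hypothesis gives $\ell(1-\gamma_B)\le\eta/(2|S|)\le1/2$, so $\gamma_B^{\ell}\ge1/2$. If $C\notin\mathcal C$, every policy has $\mathbb P_{\nu_C}(N<\ell)\ge\eta/|S|$. Therefore
$$1-V(\nu_C)\ge\gamma_B^{\ell}\,\frac{\eta}{|S|}\ge1-\gamma_B,$$
and $C$ belongs to no $\mathcal D_k$. If $C\in\mathcal C$ is nonempty, then $V(\nu_C)=1$ by Lemma 2(ii). Thus $\mathcal D_k$ increases with $k$ and equals $\mathcal C$ for all large $k$. In particular, $L_k$ is nondecreasing.

*The limit.* For $\varepsilon>0$, take a policy from Lemma 1 with deterministic checkpoint times and $\mathbb P(N=\infty)\ge W-\varepsilon$. By (6), $p_n-q_n\to0$, so $q_n\ge W-2\varepsilon$ for some $n$. Stopping at time $t_n$ and naming $C(\pi_{h_n})$ shows that $L_k\ge W-2\varepsilon$ for large $k$.

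*The policy.* First follow a deterministic stopping plan that attains $L_k$, and take the named set as the current set. Then proceed in stages $j=1,2,\dots$. If the current set is ever empty, play a fixed action forever.

Otherwise, let $C$ be the current set. Consider deterministic plans of at most $m$ steps that end with their only checkpoint and then name a set in $\mathcal D_m$. Such a plan succeeds if the checkpoint is passed and the named set contains the state. Search $m=1,2,\dots$ for a plan whose failure probability from $\nu_C$ is less than $\delta2^{-j}/|S|$. Execute this plan, and make the named set current.

The search terminates. Indeed, $C$ is sustainable and $\mathcal D_m=\mathcal C$ for large $m$. Cutting off the policy of Lemma 2(i) at step $m$ loses a success probability that tends to zero. The resulting finite plan is a mixture of deterministic plans, and one of them does at least as well from $\nu_C$.

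The plan for stage $j$ fails with probability at most $\delta2^{-j}$ from each $s\in C$. If all stages succeed, every block after the initial stopping time has an even maximum, and $\varphi$ holds. The satisfaction probability is therefore at least $L_k-\delta$. Since $\delta$ is arbitrary, this also proves $L_k\le W$. ∎

## V. Limits of Other Surrogates and Proof of Theorem 4

We construct POMDPs $\mathcal M_\theta$ on one fixed graph whose value is $1$ for irrational $\theta$ and $0$ for rational $\theta$. Both parts of Theorem 4 then follow from Baire's theorem.

### A. A weight on words that detects irrational numbers

Use the letters $\mathtt a,\mathtt b$ and the separators $\mathtt c,\mathtt e$. A *run* of length $k\ge1$ is $\mathtt a^k$ or $\mathtt b^k$ followed by one separator. A word is *well formed* if it is a nonempty sequence of runs and ends in $\mathtt e$. Cutting after each $\mathtt e$ divides it into *groups*.

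Let $k_1,\dots,k_n$ be the run lengths. Put $\chi_i=1$ if run $i$ ends in $\mathtt e$ and $\chi_i=0$ otherwise, and let $\Delta_i=k_{i+1}-k_i-\chi_i$. For $\theta\in[1,2]$, define
$$
F_\theta(w)=\prod_{\text{groups }\rho}\frac{\cosh\big(\theta|\rho|_{\mathtt a}-|\rho|_{\mathtt b}-2\big)}2\ \cdot\ \prod_{i=1}^{n-1}\cosh(3\Delta_i), \tag{9}
$$
where $|\rho|_{\mathtt a}$ and $|\rho|_{\mathtt b}$ count letters.

**Lemma 4.** The infimum of $F_\theta$ over well-formed words is zero if and only if $\theta$ is irrational.

*Proof.* Let $\theta$ be irrational. For each $k$, the density of the multiples of $\theta$ modulo $1$ gives positive integers $u,v$ with $|k(\theta u-v)-2|\le1/2$. Form the $k$th group from $u$ runs $\mathtt a^k$ and $v$ runs $\mathtt b^k$. Its factor in (9) is at most $\cosh(1/2)/2<3/4$. Concatenating the groups $1,\dots,r$ makes all $\Delta_i$ zero, so $F_\theta\le(3/4)^r$.

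Now let $\theta$ have denominator $Q$. Put $K=4Q$ and $E=\sum_i|\Delta_i|$. Suppose all runs of a group have the same length $k\ge K$. Then $\theta|\rho|_{\mathtt a}-|\rho|_{\mathtt b}$ is an integer multiple of $k/Q\ge4$, so its distance from $2$ is at least $2$. The group's factor is at least $\cosh(2)/2>1$.

Every other group has factor at least $1/2$, and we count these groups. At most $E$ groups contain runs of different lengths. Next, $\psi_i=\min\{k_i,K\}$ satisfies
$$\psi_{i+1}\ge\psi_i+\mathbf 1_{\{\chi_i=1,\ k_i<K\}}-|\Delta_i|.$$
Sum over $i<n$, use $\psi_n-\psi_1\le K-1$, and allow for the last group. This shows that at most $K+E$ groups end with a run shorter than $K$. Since $\cosh(3\Delta)\ge4^{|\Delta|}$ for every integer $\Delta$,
$$F_\theta(w)\ge2^{-K-2E}\,4^{E}=2^{-K}.\qquad ∎$$

### B. A POMDP with a nowhere continuous value

**Lemma 5.** There are POMDPs $\mathcal M_\theta$, $\theta\in[1,2]$, with one observation and objective $\Box\Diamond\,\mathrm{goal}$, that differ only in their positive transition probabilities. These probabilities are continuous in $\theta$, and the following hold.

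(i) If $\theta$ is irrational, then $W(\theta)=1$.

(ii) If $\theta$ is rational, there is $f>0$ such that every policy visits the goal at least $n$ times with probability at most $(1+f)^{-n}$. In particular, $W(\theta)=0$.

*Proof.* We first express $F_\theta$ by a finite automaton with nonnegative weights. Expand each hyperbolic cosine in (9) into two exponentials. Use a sign $\xi_\rho$ for each group and a sign $\zeta_i$ for each $1\le i<n$, and put $\zeta_0=\zeta_n=0$. For fixed signs, the summand is a product of weights of individual symbols. In run $i$ of group $\rho$, the weights are as follows.

| Symbol | Weight |
|---|---|
| $\mathtt a$ | $\exp(\xi_\rho\theta+3\zeta_{i-1}-3\zeta_i)$ |
| $\mathtt b$ | $\exp(-\xi_\rho+3\zeta_{i-1}-3\zeta_i)$ |
| $\mathtt c$ | $1/2$ |
| $\mathtt e$, not last | $\exp(-2\xi_\rho-3\zeta_i)/8$ |
| $\mathtt e$, last | $\exp(-2\xi_\rho)/4$ |

An automaton can check the format, guess the signs as it needs them, and store $(\xi_\rho,\zeta_{i-1},\zeta_i)$. The guess $\zeta_i=0$ marks the last run. Add a second branch that only checks the format and has weights $1$.

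This gives nonnegative matrices $M_x(\theta)$, one for each symbol $x$, which are continuous in $\theta$ and have fixed supports. There is a start state $\iota$ and there are two final states $f_+,f_-$. Along a well-formed word $w$, the total weights from $\iota$ to $f_+$ and $f_-$ are $1$ and $F_\theta(w)$. Along any other word, both are zero.

Choose $\lambda>0$ so that all row sums of $\lambda M_x(\theta)$ are at most $1/2$ for $\theta\in[1,2]$. Add three states: idle, goal and an absorbing sink. The POMDP starts at $\iota$ and has the following transitions.

- A symbol $x$, played as an action, moves according to $\lambda M_x(\theta)$ and sends the remaining mass to idle. It leaves idle in place.
- A further action $\#$ sends $f_+$ to goal, $f_-$ to the sink, and every other state except the sink to $\iota$.
- The goal has the same outgoing transitions as $\iota$.

With one observation, a policy is a mixture of fixed action sequences, so it suffices to consider these. Split a sequence into rounds $w\#$. A well-formed round started at $\iota$ or goal ends at goal with probability $\lambda^{|w|}$, at the sink with probability $\lambda^{|w|}F_\theta(w)$, and at $\iota$ otherwise. Any other round ends at $\iota$. The goal is visited only at the end of a round.

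For rational $\theta$, let $f=\inf F_\theta>0$. In every round, the sink is at least $f$ times as likely as the goal. From the start of any round, the probability of another goal visit is therefore at most $1/(1+f)$. This proves (ii).

For irrational $\theta$ and $\delta>0$, choose words $w_j$ with $F_\theta(w_j)\le\delta2^{-j}$. For $j=1,2,\dots$, play the round $w_j\#$ exactly $\lceil\lambda^{-|w_j|}\rceil$ times. Draw the outcomes of all rounds independently in advance. A sink outcome occurs with probability at most $2\delta$. By the second Borel–Cantelli lemma, goal outcomes almost surely occur infinitely often. This proves (i). ∎

### C. Proof of Theorem 4

Let $v_j(\theta)$ be the optimal expectation of $g_j$ in $\mathcal M_\theta$. For each $T$, the law of the first $T$ steps is continuous in $\theta$ in total variation, uniformly over policies. This follows by coupling the steps one at a time.

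*Part (a).* The trajectory space is compact, so a continuous $g_j$ is a uniform limit of functions of finite prefixes. Hence $v_j$ is continuous. By Baire's theorem, a pointwise limit of continuous functions on $[1,2]$ has a point of continuity. The function $W(\theta)$ has none.

*Part (b).* Suppose the scheme is faithful. Applying it to the POMDP in which the agent freely chooses each label gives $\sup g_j\to1$.

Each irrational $\theta$ has $v_j(\theta)>0.9$ for all large $j$. By the Baire category theorem, for some $J$ the set
$$\Theta=\{\theta:\ v_j(\theta)>0.9\text{ for all }j\ge J\}$$
is dense in an open interval. Increase $J$ so that $\sup g_j\le1.1$ for $j\ge J$. Pick a rational $\theta_0$ in the interval. By Lemma 5(ii), there is $H$ such that every policy of $\mathcal M_{\theta_0}$ makes more than $H$ goal visits with probability at most $0.1$.

Fix $j\ge J$. Since $\sup g_j>0.9$, lower semicontinuity gives a finite label word $u$ such that $g_j>0.9$ on all extensions of $u$. Let $T=|u|$. Choose $\theta\in\Theta$ so close to $\theta_0$ that every policy of $\mathcal M_\theta$ makes more than $H$ goal visits by time $T$ with probability at most $0.2$.

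There must then be a label sequence $y$ with $g_j(y)>0.5$ and at most $H$ ones among its first $T$ entries. Otherwise $v_j(\theta)\le0.8\cdot0.5+0.2\cdot1.1<0.9$.

Now consider the following finite POMDP with one observation. It depends on $H$ but not on $j$. A hidden fair coin selects mode 1 or mode 2. At each step, the agent requests one label for each mode and may throw an irreversible switch.

- In mode 1, requests are granted before the switch. Afterwards the label is $0$.
- In mode 2, requests are granted, except that at most $H$ ones are granted before the switch.

For each action sequence, at most one mode produces infinitely many ones. Hence $W\le1/2$. However, by switching after step $T$, the agent can produce $u0^\omega$ in mode 1 and $y$ in mode 2. The optimal expectation of $g_j$ therefore exceeds $0.7$ for every $j\ge J$. This contradicts faithfulness. ∎

*Remark 2.* The contraction in [8] is controlled by the number of states and the least positive transition probability. No such bound exists for $\kappa$. In $\mathcal M_\theta$, the positive probabilities are bounded away from zero, and $V(\mu_0)=\sup_kU_{(k)}(\mu_0)$ is lower semicontinuous in $\theta$. If $\kappa$ were bounded on $[1,2]$, then (4) would make $W$ a uniform limit of lower semicontinuous functions. It would then be lower semicontinuous, contrary to Lemma 5.

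## VI. Case Study

We compare the two surrogates on a POMDP with one observation and objective $\Box\Diamond\,\mathrm{goal}$. A hidden fair coin selects mode 1 or mode 2. There are three actions.

- Action $\alpha$ visits a goal state exactly when the mode is 1 and $\beta$ has never been played.
- Action $\beta$ visits a goal state exactly when the mode is 2.
- Action *exit* leads to an absorbing state. If it is the first action, this state is a goal with probability $3/4$. Otherwise it is not a goal.

An action sequence that does not begin with *exit* satisfies the objective in at most one mode. So $W=3/4$, and an optimal policy exits at once.

Apply the standard surrogate (1) with $B$ equal to the set of goal states. Exiting has value $3/4$, while $\alpha^n\beta^\omega$ has value
$$\tfrac12(1-\gamma_B^n)+\tfrac12\gamma^n.$$
For $\gamma=1$, this tends to $1$ as $n\to\infty$. The surrogate thus prefers the wrong first action for every $\gamma_B$. The same error occurs for $\gamma<1$ once $(1-\gamma)/(1-\gamma_B)$ is small, which is the regime used for MDPs in [3].

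With checkpoints, the best exiting policy has $p_1=1$ and $p_n=3/4$ for $n\ge2$. Its value is $1-\gamma_B/4$.

Now suppose the agent does not exit at once. If the second checkpoint is passed in mode 2, then $\beta$ has been played, and a third checkpoint cannot be passed in mode 1. So one mode has $N\le2$, and the value is at most $1-\gamma_B^2/2$. The blocks $\alpha\mid\alpha\beta\mid\beta\mid\beta\mid\cdots$ attain this bound.

Exiting is therefore preferred exactly when $\gamma_B>1/2$. In that range $V(\mu_0)-W=(1-\gamma_B)(1-W)$, which meets the lower bound in (4). For $\gamma_B=0.99$ and $\gamma=1$, the optimal values are as follows.

| First action | Satisfaction probability | Standard surrogate | Checkpoint surrogate |
|---|---|---|---|
| *exit* | 0.75 | 0.75 | 0.7525 |
| best other action | 0.5 | 1 | 0.50995 |

## VII. Conclusion and Future Work

With checkpoints, the surrogate reward with $\gamma=1$ represents every LTL objective on every finite POMDP, up to a bias linear in $1-\gamma_B$. Above a threshold on $\gamma_B$, its dynamic programming iterates give sound lower bounds and policies that converge to the optimum. Neither strictly discounted rewards nor nonnegative rewards that read only the labels are faithful in general.

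The guarantees are asymptotic. We give no computable bound on $\kappa$ or on the number of updates, and by [10] the two cannot both be bounded effectively. It remains to find classes of POMDPs with useful explicit bounds. Another question is whether a faithful surrogate exists when an adversary shares control. An adversary can delay an unfavorable priority past any deadline, so Lemma 1 would need a replacement.
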